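# A Short Proof of the Robust Dynamic Programming Bound for Co-Safe Temporal Logic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haesaert and Soudjani showed that a robust Bellman recursion on an abstract model bounds from below the probability with which a stochastic system can be made to satisfy a syntactically co-safe temporal formula, provided that the system $(\epsilon,\delta)$-simulates the abstraction. We give a shorter proof, for Polish state and input spaces and universally measurable randomised stationary policies. Firstly, the lower bound follows from one inequality for the worst-case satisfaction probability of the closed loop. Secondly, an affine identity shows that all value iterations agree to within $(1-\delta)^n$ after $n$ steps. For $\delta>0$, this gives existence and uniqueness of the fixed point, and optimality of any policy that attains the supremum in the Bellman equation, with no analysis of absorbing sets or transient states. Finally, we show by example that the rate is sharp and that the optimality statement needs both $\delta>0$ and attainment.

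**Index Terms.** Approximate simulation relations, control refinement, co-safe temporal logic, robust dynamic programming.

## I. Introduction

Controllers for safety-critical systems should come with a guarantee that they complete their task despite noise. When the state space is continuous, such a guarantee is usually computed on a simpler abstract model and then transferred to the system. The transfer has to account for the mismatch between the two, even when the task has no deadline.

The approximate simulation relations of Haesaert, Soudjani and Abate [1] measure this mismatch by an output error $\epsilon$ and by a probability $\delta$ of losing the relation in one step. Bellman operators that compensate for both errors were proposed in [2]. Haesaert and Soudjani [3] analysed them for syntactically co-safe linear temporal logic (scLTL). Their main result is that the limit of the robust recursion is a lower bound that a refined controller achieves on the concrete system. For $\delta>0$, this limit is the only fixed point of the operator, and a maximising stationary policy achieves the optimal bound. We cite the statements of [3] by their numbers in the arXiv version.

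The proof in [3] has two parts. The lower bound is obtained by comparing value iterations on the abstraction and on a coupled model. It is then carried to the concrete system by three propositions, on bounded reachability, on automaton products and on control refinement. Uniqueness is obtained by separating the largest absorbing set from the remaining states and making a different estimate on each part. Absorbing sets also govern uniqueness for the uncorrected Bellman equation [4].

Later work carries the method over to parametric systems [5], finite-horizon games [6] and multi-agent systems [7]. The papers [5], [7] build on the results of [3], and [6] uses a similar induction on a coupled model. We know of no simpler published proof of the infinite-horizon result.

In this work, we derive the result from two short lemmas. The first replaces the whole absorbing-set analysis by an algebraic induction. Before $\delta$ is subtracted, the Bellman operator commutes with the map $V\mapsto c+(1-c)V$, and subtracting $\delta$ shrinks $c$ by the factor $1-\delta$. This treats fixed and optimised policies together, for every $\epsilon$, and gives a convergence rate that [3] does not provide. It also avoids the transience claim [3, Prop. 8], which can fail on infinite state spaces (Example 3). The second lemma says that the worst-case satisfaction probability $J$ of the closed loop obeys $\mathbf TJ\le J$. The lower bound then follows by monotonicity, without a second value iteration or a transfer of strategies between models. We use no result of [3].

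Several ideas are borrowed. The refined controller is that of [1], [2], and the one-step coupling estimate in our second lemma is the one behind [3, Lem. 3]. Bounding a value function by a supersolution is classical in positive dynamic programming [8]. The first lemma adapts the argument for monotone convex or concave operators associated with Du [9]; see [10] for its use in dynamic programming and [11] for a related rate estimate. The robust operators are in general neither convex nor concave. Our observation is that they are convex along segments ending at the constant function $1$, and that this is enough.

Sec. II fixes the models and specifications, and Sec. III constructs the refined controller. Sec. IV states the two lemmas and the main theorem, together with the companion upper bound. Sec. V gives examples. The proofs are in the appendix.

## II. Models and temporal specifications

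### A. Models: Markov decision processes with outputs

We write $\mathcal P(\mathbb X)$ for the set of Borel probability measures on a Polish space $\mathbb X$, and $[a]_+:=\max\{a,0\}$.

**Definition 1 (gMDP).** A general Markov decision process $\mathbf M=(\mathbb X,\mathbb U,\mathbb Y,x_0,\mathbf t,h)$ consists of

- Polish spaces $\mathbb X$ of states and $\mathbb U$ of inputs;
- a metric space $(\mathbb Y,\mathbf d_{\mathbb Y})$ of outputs;
- an initial state $x_0\in\mathbb X$;
- a Borel stochastic kernel $\mathbf t(\cdot\mid x,u)$ on $\mathbb X$; and
- a Borel output map $h:\mathbb X\to\mathbb Y$.

For $\nu\in\mathcal P(\mathbb U)$, put $\mathbf t(\cdot\mid x,\nu):=\int\mathbf t(\cdot\mid x,u)\,\nu(du)$.

**Definition 2 (Control strategy).** A strategy $\mathbf C$ for $\mathbf M$ has a Polish memory space, an initial memory $m_0$, a universally measurable update kernel $\mathbf t_{\mathbf C}$, and a universally measurable map $h_{\mathbf C}$ from memories to $\mathcal P(\mathbb U)$. The closed loop $\mathbf C\times\mathbf M$ evolves by
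$$
m_{t+1}\sim\mathbf t_{\mathbf C}(\cdot\mid m_t,x_t),\qquad u_t\sim h_{\mathbf C}(m_{t+1}),\qquad x_{t+1}\sim\mathbf t(\cdot\mid x_t,u_t).
$$

We use two textbook facts about Polish spaces [12, Ch. 7].

- **F1.** Universally measurable stochastic kernels can be composed, and they determine a unique law on infinite paths. The probability of a Borel set of paths is a universally measurable function of the starting point.
- **F2.** For every Borel stochastic kernel $\mathbb W(\cdot\mid a)$ on a product $\hat{\mathbb X}\times\mathbb X$, there is a Borel stochastic kernel $K$ with
$$
\mathbb W(d\hat x'\times dx'\mid a)=K(d\hat x'\mid a,x')\,\mathbb W(\hat{\mathbb X}\times dx'\mid a).
$$

### B. Specifications: co-safe formulas and automata

Let $\Sigma$ be a finite alphabet and $\mathsf L:\mathbb Y\to\Sigma$ a Borel labelling. An execution generates the word $\boldsymbol\omega=(\mathsf L(h(x_t)))_{t\ge0}$.

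We need only one property of an scLTL formula $\psi$ [13]. There is a deterministic finite automaton $(Q,q_0,\Sigma,F,\tau)$ such that $\boldsymbol\omega\models\psi$ exactly when some nonempty prefix of $\boldsymbol\omega$ leads from $q_0$ into $F$. Fix such an automaton and set
$$
\bar q_0:=\tau\big(q_0,\mathsf L(h(x_0))\big),\qquad \bar q_{t+1}:=\tau\big(\bar q_t,\mathsf L(h(x_{t+1}))\big).\tag{1}
$$
Then $\boldsymbol\omega\models\psi$ if and only if $\bar q_t\in F$ for some $t\ge0$.

**Problem statement.** Given an abstraction $\widehat{\mathbf M}=(\hat{\mathbb X},\hat{\mathbb U},\mathbb Y,\hat x_0,\hat{\mathbf t},\hat h)$ of $\mathbf M$, construct a strategy $\mathbf C$ and a lower bound on $\mathbb P_{\mathbf C\times\mathbf M}(\boldsymbol\omega\models\psi)$ that is computed on $\widehat{\mathbf M}$.

## III. Simulation relations and control refinement

Throughout, $\epsilon\ge0$ and $\delta\in[0,1]$. Larger values of $\delta$ give the same relations and operators as $\delta=1$.

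**Definition 3 ($(\epsilon,\delta)$-simulation [1], [3]).** We write $\widehat{\mathbf M}\preceq^\delta_\epsilon\mathbf M$ if there are a Borel relation $\mathcal R\subseteq\hat{\mathbb X}\times\mathbb X$, a universally measurable interface $\mathcal U_v:\hat{\mathbb U}\times\hat{\mathbb X}\times\mathbb X\to\mathcal P(\mathbb U)$, and a Borel stochastic kernel $\mathbb W(\cdot\mid\hat u,\hat x,x)$ on $\hat{\mathbb X}\times\mathbb X$ with the following properties.

- **A1.** $(\hat x_0,x_0)\in\mathcal R$.
- **A2.** $\mathbf d_{\mathbb Y}(\hat h(\hat x),h(x))\le\epsilon$ for all $(\hat x,x)\in\mathcal R$.
- **A3.** For all $(\hat x,x)\in\mathcal R$ and $\hat u\in\hat{\mathbb U}$, the measure $\mathbb W(\cdot\mid\hat u,\hat x,x)$ has marginals $\hat{\mathbf t}(\cdot\mid\hat x,\hat u)$ and $\mathbf t(\cdot\mid x,\mathcal U_v(\hat u,\hat x,x))$, and gives $\mathcal R$ mass at least $1-\delta$.

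A *policy* will always be a stationary one, that is, a universally measurable map $\mu:\hat{\mathbb X}\times Q\to\mathcal P(\hat{\mathbb U})$. To use a policy on $\mathbf M$, the controller samples each abstract transition conditionally on the concrete transition that it has observed.

**Definition 4 (Refined strategy).** Let $\widehat{\mathbf M}\preceq^\delta_\epsilon\mathbf M$, and let $K$ be obtained from $\mathbb W$ by F2. Under the strategy $\mathbf C_\mu$, the closed loop starts from $(\hat x_0,x_0,\bar q_0)$, updates $\bar q_t$ by (1), and draws in turn
$$
\begin{aligned}
\hat u_t&\sim\mu(\hat x_t,\bar q_t), & u_t&\sim\mathcal U_v(\hat u_t,\hat x_t,x_t),\\
x_{t+1}&\sim\mathbf t(\cdot\mid x_t,u_t),\qquad & \hat x_{t+1}&\sim K(\cdot\mid\hat u_t,\hat x_t,x_t,x_{t+1}).
\end{aligned}\tag{2}
$$

This is a strategy in the sense of Def. 2. Its initial memory is an isolated start symbol. On reading $x_t$, it generates the memory $m_{t+1}=(\hat x_t,x_t,\bar q_t,\hat u_t)$ from $m_t$ and $x_t$, and it outputs $\mathcal U_v(\hat u_t,\hat x_t,x_t)$.

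**One step of the closed loop.** By (1) and (2), $z_t:=(\hat x_t,x_t,\bar q_t)$ is a time-homogeneous Markov chain. Consider a step from $z=(\hat x,x,q)$ to $z'=(\hat x',x',q')$, where $(\hat x,x)\in\mathcal R$. Given $\hat u$, the law of $x'$ is the second marginal of $\mathbb W(\cdot\mid\hat u,\hat x,x)$, by A3. By the choice of $K$, the pair $(\hat x',x')$ therefore has law $\mathbb W(\cdot\mid\hat u,\hat x,x)$. Averaging over $\hat u$ and using A3 again gives
$$
\hat x'\sim\hat{\mathbf t}(\cdot\mid\hat x,\mu(\hat x,q)),\qquad \mathbb P_z\big((\hat x',x')\notin\mathcal R\big)\le\delta.\tag{3}
$$
We need nothing about steps that start outside $\mathcal R$.

## IV. Robust bounds for scLTL properties

### A. $(\epsilon,\delta)$-Robust mappings and their convergence

The automaton locations compatible with an abstract state form the nonempty finite set
$$
\bar\tau(q,\hat x):=\{\tau(q,\mathsf L(y)) : y\in\mathbb Y,\ \mathbf d_{\mathbb Y}(y,\hat h(\hat x))\le\epsilon\}.
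$$
By A2,
$$
(\hat x,x)\in\mathcal R\quad\Longrightarrow\quad\tau\big(q,\mathsf L(h(x))\big)\in\bar\tau(q,\hat x).\tag{4}
$$

**Robust mappings.** Let $\mathcal V$ be the set of all functions $\hat{\mathbb X}\times Q\to[0,1]$, ordered pointwise. For $V\in\mathcal V$, define
$$
\begin{aligned}
G_qV(\hat x')&:=\min_{q'\in\bar\tau(q,\hat x')}\max\{\mathbf 1_F(q'),V(\hat x',q')\},\\
\mathbf B^\mu V(\hat x,q)&:=\int G_qV(\hat x')\;\hat{\mathbf t}\big(d\hat x'\mid\hat x,\mu(\hat x,q)\big),\qquad \mathbf B^*V:=\sup_\mu\mathbf B^\mu V.
\end{aligned}\tag{5}
$$
The robust operators, denoted by $\mathbf T^\mu_{\epsilon,\delta}$ and $\mathbf T^*_{\epsilon,\delta}$ in [3], are
$$
\mathbf T^\mu V:=[\mathbf B^\mu V-\delta]_+,\qquad \mathbf T^*V:=\sup_\mu\mathbf T^\mu V=[\mathbf B^*V-\delta]_+.\tag{6}
$$

We read the integral in (5) as an inner integral: the supremum of the integrals of all bounded Borel functions below the integrand. This is the ordinary integral whenever the integrand is universally measurable. The convention spares us any measurability assumption on $\bar\tau$ or on suprema and infima of value functions; compare the use of outer integrals in [12].

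Let $\mathbf T$ be either operator in (6). It maps $\mathcal V$ into itself and is monotone. Since $0\le\mathbf T0$, the iterates $\mathbf T^n0$ increase to a limit $V_\infty$, which we write as $V^\mu_\infty$ or $V^*_\infty$ accordingly. The first lemma compares the smallest and the largest value iteration.

**Lemma 1 (Gap between iterations).** For $\mathbf T=\mathbf T^\mu$ or $\mathbf T=\mathbf T^*$, and for every $n\ge0$,
$$
\mathbf T^n1-\mathbf T^n0\le(1-\delta)^n.
$$

### B. $(\epsilon,\delta)$-Robust satisfaction

Let $\widehat{\mathbf M}\preceq^\delta_\epsilon\mathbf M$ and fix a policy $\mu$. Let $p(z)$ be the probability that the chain of Sec. III, started at $z$, has its location in $F$ at some time $t\ge1$. Its worst case over related concrete states is
$$
J(\hat x,q):=\inf\{p(\hat x,x,q) : x\in\mathbb X,\ (\hat x,x)\in\mathcal R\},\qquad\inf\emptyset:=1.
$$

**Lemma 2 (Supersolution).** $\mathbf T^\mu J\le J$.

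**Robust satisfaction probability.** As in [3], set
$$
\mathcal S^\mu_{\epsilon,\delta}:=G_{q_0}V^\mu_\infty(\hat x_0),\qquad \mathcal S^*_{\epsilon,\delta}:=G_{q_0}V^*_\infty(\hat x_0).
$$
The two lemmas give the main result.

**Theorem 1.** Let $\widehat{\mathbf M}$ be a gMDP, $\psi$ an scLTL formula, $\epsilon\ge0$ and $\delta\in[0,1]$.

**(a)** For every policy $\mu$ and every gMDP $\mathbf M$ with $\widehat{\mathbf M}\preceq^\delta_\epsilon\mathbf M$,
$$
\mathbb P_{\mathbf C_\mu\times\mathbf M}(\boldsymbol\omega\models\psi)\ge\mathcal S^\mu_{\epsilon,\delta}.
$$

**(b)** Let $\delta>0$, and let $\mathbf T$ be $\mathbf T^\mu$ or $\mathbf T^*$. Then $V_\infty$ is the unique fixed point of $\mathbf T$ in $\mathcal V$, and
$$
\|\mathbf T^nV-V_\infty\|_\infty\le(1-\delta)^n\qquad\text{for all }V\in\mathcal V,\ n\ge0.
$$

**(c)** Let $\delta>0$, and let $\mu^*$ be a maximising policy, meaning that $\mathbf T^{\mu^*}V^*_\infty=\mathbf T^*V^*_\infty$. Then $V^{\mu^*}_\infty=V^*_\infty\ge V^\mu_\infty$ for every policy $\mu$. Moreover, for every $\mathbf M$ with $\widehat{\mathbf M}\preceq^\delta_\epsilon\mathbf M$,
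$$
\mathbb P_{\mathbf C_{\mu^*}\times\mathbf M}(\boldsymbol\omega\models\psi)\ge\mathcal S^*_{\epsilon,\delta}.
$$

*Remark 1.* Part (a) is [3, Thms. 2 and 4]. Part (b) contains the fixed-point statement of [3, Lem. 1] and its extensions to $\epsilon>0$ and to $\mathbf T^*$. Part (c) is [3, Thm. 1, Cors. 1 and 4]. Those last statements take the existence of $\mu^*$ for granted and do not repeat the hypothesis $\delta>0$. Their proof uses that hypothesis through uniqueness, and the restatement in [5, Prop. 1] includes it. Example 2 shows that neither condition can be dropped.

### C. $(\epsilon,\delta)$-Optimistic satisfaction

For completeness, we include the upper bound [3, Thm. 5]. Define $\overline G_q$ like $G_q$, with a maximum over $\bar\tau(q,\hat x')$ in place of the minimum, and put
$$
\overline{\mathbf T}V(\hat x,q):=\min\Big\{1,\ \delta+\sup_\mu\int\overline G_qV(\hat x')\;\hat{\mathbf t}\big(d\hat x'\mid\hat x,\mu(\hat x,q)\big)\Big\}.
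$$
Here the integral is the outer one, the infimum over bounded Borel majorants. The iterates $\overline V_n:=\overline{\mathbf T}^{\,n}0$ increase to a limit $\overline V_\infty$.

**Theorem 2.** If $\mathbf M\preceq^\delta_\epsilon\widehat{\mathbf M}$, then every strategy $\mathbf C$ for $\mathbf M$ satisfies
$$
\mathbb P_{\mathbf C\times\mathbf M}(\boldsymbol\omega\models\psi)\le\overline G_{q_0}\overline V_\infty(\hat x_0).
$$

The estimate in its proof is the one used in [3]. We apply it directly to the given strategy, so no reduction to Markov policies is needed.

## V. Examples

In each example, the state space is discrete, the output is the state, and $\epsilon=0$. The formula asks that an absorbing state $g$ be reached. The automaton stays in $q_0$ until it reads $g$, and then stays in its only other location, which is accepting.

**Example 1 (The rate is sharp).** Let $\delta>0$. Suppose that the abstraction moves from $s$ to $g$ with probability $\delta$ and otherwise stays in $s$. Then $\mathbf TV(s,q_0)=(1-\delta)V(s,q_0)$. Hence $V_\infty(s,q_0)=0$, while $\mathbf T^n1(s,q_0)=(1-\delta)^n$.

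**Example 2 (The hypotheses of part (c)).** Let $\delta<1$. Take an initial state $s$, the goal $g$ and an absorbing trap. At $s$, the input *wait* keeps the state fixed. An input $u\in(0,1)$ leads from $s$ to $g$ with probability $u$ in $\widehat{\mathbf M}$ and with probability $[u-\delta]_+$ in $\mathbf M$, and otherwise to the trap.

Equality of states is a $(0,\delta)$-simulation, and $\mathcal S^*_{0,\delta}=1-\delta$. No strategy for $\mathbf M$ achieves this value, because it has only one attempt and $[u-\delta]_+<1-\delta$ for every $u$. For $\delta>0$, there is no maximising policy. For $\delta=0$, the policy that always waits is maximising, yet the conclusion of part (c) fails.

**Example 3 (Absorbing sets do not determine transience).** Let the abstraction move from $k\in\{0,1,2,\dots\}$ to $g$ with probability $2^{-k-2}$, and otherwise to $k+1$. From every non-accepting pair $(\hat x,q_0)$, acceptance in one step has positive probability. Thus no nonempty set of such pairs is absorbing, and [3, Prop. 8] would imply that acceptance is almost sure. From state $0$, however, its probability is at most $\sum_{k\ge0}2^{-k-2}=1/2$. Theorem 1(b) shows that the uniqueness statement deduced from that proposition is nevertheless true.

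## VI. Conclusions

The robust lower bound holds because the worst-case satisfaction probability of the closed loop is a supersolution of the robust Bellman equation. For $\delta>0$, uniqueness of the fixed point and optimality of maximising policies follow from an affine identity. The resulting error bound $(1-\delta)^n$ depends on neither the model nor the formula, so the number of iterations needed for a given accuracy can be fixed in advance.

## Appendix: Proofs

### A. Proof of Lemma 1

Write $\mathbf TV=[\mathbf BV-\delta]_+$ as in (6). For $c\in[0,1]$, the map $v\mapsto c+(1-c)v$ is affine and nondecreasing, and it fixes $1$. It therefore commutes with each operation in (5): replacing the value by $1$ on $F$, taking a minimum, integrating against a probability measure, and taking a supremum. (For the inner integral, note that if $c<1$ the map is a bijection between the bounded Borel minorants of the two integrands. The case $c=1$ is trivial.) Thus $\mathbf B(c+(1-c)V)=c+(1-c)\mathbf BV$, and
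$$
\mathbf T\big(c+(1-c)V\big)=\big[c(1-\delta)+(1-c)(\mathbf BV-\delta)\big]_+\le c(1-\delta)+(1-c)\mathbf TV.\tag{7}
$$

Put $c_n:=(1-\delta)^n$, with $c_0=1$. We claim that
$$
\mathbf T^n1\le c_n+(1-c_n)\mathbf T^n0,
$$
which implies the lemma. For $n=0$, both sides equal $1$. If the claim holds for $n$, then monotonicity and (7) give
$$
\mathbf T^{n+1}1\le c_{n+1}+(1-c_n)\mathbf T^{n+1}0\le c_{n+1}+(1-c_{n+1})\mathbf T^{n+1}0.\qquad\blacksquare
$$

### B. Proof of Lemma 2

Take $z=(\hat x,x,q)$ with $(\hat x,x)\in\mathcal R$, and let $z'=(\hat x',x',q')$ be the next state of the chain. The function $p$ is universally measurable by F1, and conditioning on the first step gives
$$
p(z)=\mathbb E_z\max\{\mathbf 1_F(q'),p(z')\}.
$$
Every bounded Borel function $f\le G_qJ$ satisfies
$$
f(\hat x')\le\max\{\mathbf 1_F(q'),p(z')\}+\mathbf 1_{\{(\hat x',x')\notin\mathcal R\}}.
$$
Indeed, if $(\hat x',x')\in\mathcal R$, then $q'\in\bar\tau(q,\hat x')$ by (4), and $J(\hat x',q')\le p(z')$. Otherwise, the inequality follows from $f\le1$.

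Take expectations using (3), and then the supremum over $f$. This gives $\mathbf B^\mu J(\hat x,q)\le p(z)+\delta$. Since $p(z)\ge0$, we obtain $\mathbf T^\mu J(\hat x,q)\le p(z)$. The infimum over all $x$ related to $\hat x$ yields the claim. If there is no such $x$, then $J(\hat x,q)=1$ and the claim is trivial. $\blacksquare$

### C. Proof of Theorem 1

**Part (a).** By monotonicity and Lemma 2, $(\mathbf T^\mu)^n0\le(\mathbf T^\mu)^nJ\le J$ for all $n$. Hence $V^\mu_\infty\le J$. Using A1 and then (4),
$$
\mathbb P_{\mathbf C_\mu\times\mathbf M}(\boldsymbol\omega\models\psi)=\max\{\mathbf 1_F(\bar q_0),p(\hat x_0,x_0,\bar q_0)\}\ge\max\{\mathbf 1_F(\bar q_0),V^\mu_\infty(\hat x_0,\bar q_0)\}\ge\mathcal S^\mu_{\epsilon,\delta}.
$$

**Part (b).** Let $I_n$ be the set of functions between $\mathbf T^n0$ and $\mathbf T^n1$. By Lemma 1, its diameter in the supremum norm is at most $(1-\delta)^n$. By monotonicity, it contains $\mathbf T^nV$ for every $V\in\mathcal V$. In particular, it contains $\mathbf T^m0$ for all $m\ge n$, and hence $V_\infty$. This proves the rate, and the rate shows that any fixed point equals $V_\infty$. Finally, both $V_\infty$ and $\mathbf TV_\infty$ lie in $I_{n+1}$ for every $n$, so they are equal.

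**Part (c).** By (b), $\mathbf T^{\mu^*}V^*_\infty=\mathbf T^*V^*_\infty=V^*_\infty$. Uniqueness for $\mathbf T^{\mu^*}$ gives $V^{\mu^*}_\infty=V^*_\infty$, and (a) then gives the probability bound. The inequality $V^\mu_\infty\le V^*_\infty$ follows from $\mathbf T^\mu\le\mathbf T^*$ and monotonicity. $\blacksquare$

### D. Proof of Theorem 2

The two models now exchange roles in Def. 3, so $\mathcal R\subseteq\mathbb X\times\hat{\mathbb X}$. The inclusion in (4) still holds for related states, since the metric is symmetric.

Fix $\mathbf C$. Let $p_n(m,x,q)$ be the probability that the closed loop, started with memory $m$, state $x$ and location $q$, visits $F$ in one of the next $n$ steps. We show by induction that
$$
p_n(m,x,q)\le\overline V_n(\hat x,q)\qquad\text{for all }m,\ q\text{ and }(x,\hat x)\in\mathcal R.
$$
Both sides vanish for $n=0$.

For the inductive step, condition on the next memory $m'$ and the input $u$, and draw $(x',\hat x')\sim\mathbb W(\cdot\mid u,x,\hat x)$. By A3, $x'$ has its closed-loop law $\mathbf t(\cdot\mid x,u)$, and $\hat x'\sim\hat{\mathbf t}(\cdot\mid\hat x,\nu)$ with $\nu:=\mathcal U_v(u,x,\hat x)$. Put $q':=\tau(q,\mathsf L(h(x')))$. By the induction hypothesis and (4), every bounded Borel $f\ge\overline G_q\overline V_n$ satisfies
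$$
\max\{\mathbf 1_F(q'),p_n(m',x',q')\}\le f(\hat x')+\mathbf 1_{\{(x',\hat x')\notin\mathcal R\}}.
$$
Take expectations, and then the infimum over $f$. The constant map $\nu$ is a policy and the left side is at most $1$, so the expectation of the left side is at most $\overline V_{n+1}(\hat x,q)$. Averaging over $m'$ and $u$ completes the induction.

The satisfaction probability equals $\max\{\mathbf 1_F(\bar q_0),\lim_np_n(m_0,x_0,\bar q_0)\}$. By A1 and (4), this is at most $\overline G_{q_0}\overline V_\infty(\hat x_0)$. $\blacksquare$
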